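\documentclass{article}

\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\Ab}{\bar A}
\newcommand{\dd}{\,\mathrm{d}}

\title{A short proof of the $O(\sqrt d)$ Wasserstein complexity bound\\ for the F\"ollmer flow}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short, self-contained proof of the theorem of Meng and Wang that, for targets with Gaussian tails, the Euler scheme for the F\"ollmer flow reaches accuracy $\epsilon_0$ in $\mathcal W_2$ after $O(\sqrt d/\epsilon_0)$ steps. The proof rests on one identity. If a posterior sample is written as an affine function of the current state and differentiated along the flow, its derivative is the forward noise times a deterministic matrix, plus a bounded term. The noise is independent of the data, so the Cauchy--Schwarz inequality bounds the mean square acceleration of the flow.

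The argument covers anisotropic base covariances with the same dependence on the trace, and it uses no early stopping. Its constants are no larger than the original ones.
\end{abstract}

\section{Introduction}

A flow-based generative model carries a Gaussian $\mathcal N(0,C)$ to a target distribution along an ODE \citep{song}. In practice the velocity is learned and the ODE is discretized, and one asks how many steps are needed in dimension $d$. \citet[Theorem 3.15]{meng} answer this for the F\"ollmer flow when the target is a Gaussian tilted by a function with bounded first and second derivatives. With step size $\tau$ and velocity error $\epsilon$, the $\mathcal W_2$ error is $O(\sqrt{M_0}\,\tau+\epsilon)$. Here $M_0$ is the larger of $\Tr C$ and the second moment of the target.

Most of their proof is a pointwise estimate of the time derivative of the velocity $V$. They differentiate a Gaussian kernel in time, which produces a quadratic form with singular coefficients. Its variance is controlled in two time regimes, using the Brascamp--Lieb inequality and repeated integration by parts. A separate computation with third moments treats $t=0$.

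\textbf{The purpose of this paper} is to show that these steps can be dropped. The Euler error only involves the acceleration of the flow in mean square. We compute it by moving the time dependence out of the kernel and into the argument of the tilt, so the quadratic form never appears. What appears in its place is the forward noise, whose second moment is $\Tr C$.

\subsection{Related work}

\underline{Heat flow and Gaussian tails} The transport map generated by the F\"ollmer flow is that of \citet{kim}, and the unit-time formulation is studied by \citet{dai}. The Gaussian tail assumption is due to \citet{wang}. So is the splitting of the score into a linear part and a heat-kernel average, which is also the starting point of \citet{meng}. Formula \eqref{eq:V} below is that representation after a change of variables, and we rederive it.

\noindent\underline{Convergence bounds} Table~\ref{tab} lists the closest results. \citet{wang} and \citet{koike} treat stochastic samplers; the latter uses the martingale property of the drift. For deterministic samplers, \citet{steph} covers a wider class of targets with isotropic noise, using early stopping and a geometric grid and losing logarithmic factors. Estimating the change of the score in $L^2$ along the exact flow is an established strategy: see the score perturbation lemma of \citet{chen}, and \citet{beyler} for bounded support. Our Lemma~\ref{lem:euler} is the classical Euler estimate, with the error decomposition used by \citet{beyler} and \citet{meng}. Some condition on the target is needed for an acceleration of order $\sqrt d$, since the worst case at a fixed noise level has order $d^{5/4}$ \citep{gao}.

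\noindent\underline{Gaussian changes of variables} Differentiating a Gaussian average through its argument is the usual way to work with Mehler's formula. In machine learning it is called reparameterization \citep{kingma}. The independence of a rotating Gaussian vector and its derivative underlies the Maurey--Pisier proof of Gaussian concentration \citep{pisier}. Our key identity \eqref{eq:key} is a version of that observation for a tilted Gaussian moving with the flow.

\begin{table}[ht]
\caption{Closest $\mathcal W_2$ bounds for $N$ steps, with exact drift and $C=I_d$.}
\label{tab}
\begin{center}
\small
\begin{tabular}{llll}
\textbf{Result} & \textbf{Sampler} & \textbf{Error} & \textbf{Main estimate}\\ \hline
\citet{wang} & SDE & $\sqrt d/N$, up to logarithms & spatial bounds on the score\\
\citet{koike} & SDE & $\sqrt d/N$ & martingale increments of the drift\\
\citet{steph} & ODE, SDE & $\sqrt d/N$, up to logarithms & pointwise bounds on $\nabla V$, $\partial_tV$\\
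\citet{meng} & ODE & $\sqrt d/N$ & pointwise bounds on $\nabla V$, $\partial_tV$\\
Theorem~\ref{thm:main} & ODE & $\sqrt d/N$ & identity \eqref{eq:key} and Cauchy--Schwarz
\end{tabular}
\end{center}
\end{table}

\subsection{Contributions}
\begin{itemize}
\item We bound the mean square acceleration of the F\"ollmer flow by one computation, valid on all of $[0,1)$ and using no functional inequality (Theorem~\ref{thm:acc}).
\item We deduce Theorem 3.15 of \citet{meng} for general $C$, including its explicit constants (Theorem~\ref{thm:main} and Corollary~\ref{cor}). Their pointwise regularity theorem is neither used nor reproved.
\item We estimate the full acceleration $\partial_tV+(\nabla V)V$. The Taylor remainder in \citet[Appendix B.6]{meng} is bounded through $\partial_tV$ alone, so our proof also accounts for a term omitted there.
\end{itemize}

\section{Flow-based model}

\paragraph{F\"ollmer flow} Let $\nu$ be the target distribution on $\R^d$ and let $C$ be symmetric positive definite. Take independent $X\sim\nu$ and $Z\sim\mathcal N(0,C)$, and set
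\[
\sigma_t=\sqrt{1-t^2},\qquad U_t=tX+\sigma_tZ,\qquad t\in[0,1].
\]
Let $p_t$ be the density of $U_t$, so that $p_0$ is Gaussian and $p_1$ is the target. The F\"ollmer flow is the solution of
\begin{equation}\label{eq:ode}
\dot x_t=V(t,x_t),\qquad x_0\sim\mathcal N(0,C),\qquad V(t,x)=\frac{x+C\nabla\log p_t(x)}{t},
\end{equation}
where $V(0,\cdot)$ is the limit as $t\downarrow0$. Given a learned velocity $\widetilde V$, a step size $\tau=1/N$ and the grid $t_n=n\tau$, the sampler is
\begin{equation}\label{eq:euler}
Y_{n+1}=Y_n+\tau\widetilde V(t_n,Y_n),\qquad Y_0=x_0,\qquad n=0,\dots,N-1.
\end{equation}
We write $Q$ for the law of $Y_N$.

\paragraph{General notations} The density of $\mathcal N(0,B)$ is $\gamma_B$. The Euclidean norm is $|\cdot|$, the operator norm is $\|\cdot\|$, and $\|W\|_{L^2}=(\E|W|^2)^{1/2}$ for a random vector $W$. A dot denotes the total derivative in $t$. We put $M_0=\max\{\Tr C,\E|X|^2\}$, so that
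\begin{equation}\label{eq:moment}
\E|U_t|^2=t^2\,\E|X|^2+\sigma_t^2\Tr C\le M_0 .
\end{equation}

\section{Main results}

We first reduce the sampling error to the acceleration of the exact flow. We then bound the acceleration under the Gaussian tail assumption and combine the two. All proofs are in Appendix~\ref{app:proofs}.

\subsection{An acceleration bound implies a Wasserstein bound}

The first lemma holds for any velocity field.

\begin{lemma}[Accumulation of error]\label{lem:euler}
Let $(x_t)$ be a random solution of $\dot x_t=V(t,x_t)$, of class $C^1$ on $[0,1]$ and $C^2$ on $[0,1)$. Suppose that $\|\ddot x_t\|_{L^2}\le a(t)$ with $a$ nondecreasing and integrable. Suppose also that, for $n<N$, the map $\widetilde V(t_n,\cdot)$ is $\ell_n$-Lipschitz and $\|(V-\widetilde V)(t_n,x_{t_n})\|_{L^2}\le\epsilon$. Then the scheme \eqref{eq:euler} satisfies
\[
\|x_1-Y_N\|_{L^2}\le\exp\Big(\tau\sum_{n<N}\ell_n\Big)\Big(\frac\tau2\int_0^1a(t)\dd t+\epsilon\Big).
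\]
\end{lemma}

The proof is in Appendix~\ref{app:euler}.

\subsection{Analysis of the F\"ollmer flow for Gaussian tails}

\begin{assumption}[Gaussian tail]\label{ass:tail}
The target has density $\exp\big(-\frac12x^{\top}A^{-1}x+h(x)\big)$, where $A$ is symmetric positive definite and commutes with $C$, $h\in C^2(\R^d)$, and
\[
L_1:=\sup_x|\sqrt C\,\nabla h(x)|<\infty,\qquad L_2:=\sup_x\|C\nabla^2h(x)\|<\infty .
\]
\end{assumption}

Define the commuting symmetric matrices
\[
\Ab_t=t^2A+\sigma_t^2C,\qquad R_t=A\Ab_t^{-1},\qquad D_t=t(A-C)\Ab_t^{-1}.
\]
We use the constants of \citet{meng}, with suprema over $t\in[0,1]$:
\begin{align*}
K&=\sup\|R_t\|, & K_0&=K\|C\|^{1/2}L_1, & K_1&=K^2(L_2+L_1^2),\\
K_2&=\sup\|(A-C)\Ab_t^{-1}\|, & K_3&=2\sup\|A(A-C)\Ab_t^{-2}\|, & K_4&=2\sup\|C(A-C)\Ab_t^{-2}\|.
\end{align*}
They are bounded in terms of $L_1$, $L_2$, $\|C\|$, $\|AC^{-1}\|$ and $\|CA^{-1}\|$. In $O(\cdot)$ statements these five quantities, and $K_8$ below, are held fixed as $d$ grows.

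For given $(t,x)$, define an affine function of $z\in\R^d$ and a tilted Gaussian average by
\begin{equation}\label{eq:xi}
\xi=tR_tx+\sigma_tR_t^{1/2}z,\qquad
\langle f\rangle=\frac{\int f(z)\,e^{h(\xi)}\gamma_C(z)\dd z}{\int e^{h(\xi)}\gamma_C(z)\dd z}.
\end{equation}

\begin{lemma}[Representation and well-posedness]\label{lem:rep}
Let Assumption~\ref{ass:tail} hold.
\begin{itemize}
\item[(i)] The law of $\xi$ under $\langle\cdot\rangle$ is the conditional law of $X$ given $U_t=x$, and
\begin{equation}\label{eq:V}
V(t,x)=D_tx+R_t\,m(t,x),\qquad m(t,x):=\langle C\nabla h(\xi)\rangle .
\end{equation}
\item[(ii)] The ODE \eqref{eq:ode} has a unique solution. It is $C^1$ on $[0,1]$ and $C^2$ on $[0,1)$, and $x_t\sim p_t$ for all $t\in[0,1]$.
\end{itemize}
\end{lemma}

The proof is in Appendix~\ref{app:rep}. The next estimate is the core of the paper.

\begin{theorem}[Acceleration of the flow]\label{thm:acc}
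Under Assumption~\ref{ass:tail}, for $0\le t<1$,
\begin{equation}\label{eq:acc}
\|\ddot x_t\|_{L^2}\le\frac{K_1\sqrt{\Tr C}}{\sqrt{1-t^2}}+\frac{K_4}{2}\sqrt{M_0}+tK_0\Big(K_1+\frac{K_3}{2K}\Big).
\end{equation}
\end{theorem}

The proof is in Appendix~\ref{app:acc}.

\begin{remark}
The mechanism is easiest to see when $A=C$. Then $\xi=tx+\sigma_tz$ and $\partial_t\xi=(x-t\xi)/\sigma_t^2$. When $x\sim p_t$, the pair $(x,\xi)$ is distributed as $(U_t,X)$, so $\partial_t\xi$ becomes $Z/\sigma_t$. This explains both the factor $\sqrt{\Tr C}$ and the integrable singularity in \eqref{eq:acc}.
\end{remark}

\subsection{Main convergence theorem}

\begin{assumption}[Accuracy and regularity of the learned velocity]\label{ass:learn}
There are $\epsilon,K_8\ge0$ such that, for all $n<N$,
\[
\E_{x\sim p_{t_n}}|V(t_n,x)-\widetilde V(t_n,x)|^2\le\epsilon^2,\qquad
\operatorname{Lip}\big(\widetilde V(t_n,\cdot)\big)\le(K_1+K_2+K_8)\,t_n .
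\]
\end{assumption}

\begin{theorem}\label{thm:main}
Under Assumptions~\ref{ass:tail} and~\ref{ass:learn}, for every $N\ge1$,
\begin{equation}\label{eq:main}
\mathcal W_2(\nu,Q)\le e^{(K_1+K_2+K_8)/2}
\left(\frac\tau4\Big[(\pi K_1+K_4)\sqrt{M_0}+K_0K_1+\frac{K_0K_3}{2K}\Big]+\epsilon\right).
\end{equation}
\end{theorem}

\begin{corollary}[Theorem 3.15 and Corollary 3.16 of Meng and Wang]\label{cor}
Under the same assumptions, with the constants $K_5,K_9$ recalled in Appendix~\ref{app:ref},
\begin{equation}\label{eq:mw}
\mathcal W_2(\nu,Q)\le e^{(K_1+K_2+K_8)/2}\Big(\sqrt3\,\big(K_5\sqrt{M_0}+K_9\big)\tau+2\epsilon\Big).
\end{equation}
If $C=I_d$, then $\mathcal W_2(\nu,Q)=O(\sqrt d\,\tau+\epsilon)$. Hence $N=\lceil\sqrt d/\epsilon_0\rceil$ and $\epsilon=O(\epsilon_0)$ give accuracy $O(\epsilon_0)$.
\end{corollary}

Both are proved in Appendix~\ref{app:main}.

\appendix
\section*{Appendix}

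\section{Statement of the referenced theorem}\label{app:ref}

Theorem 3.15 of \citet{meng} asserts \eqref{eq:mw} under their Assumptions 3.6, 3.7, 3.12 and 3.13. The first asks for a finite third moment, which we do not use. The other three are our Assumptions~\ref{ass:tail} and~\ref{ass:learn}. Their $\overrightarrow P_{1-t}$, $\overleftarrow Q_1$ and step size $h$ are our $p_t$, $Q$ and $\tau$. Their Table 3 gives
\begin{align*}
K_5&=\max\big\{3K_1C_1,\ 2(1+\sqrt2)K_0\sqrt{K_1}\,C_1\big\}+K_2+K_4,\\
K_9&=\tfrac\pi4K_6+\max\big\{2K_1C_2(\sqrt{K_1}+K_0),\ C_4\big\}+K_0K_3/K,
\end{align*}
with $K_6,C_4\ge0$. For $C_1$ and $C_2$ we take the closed forms in that table. Each is a maximum of three terms, and we only need that
\begin{equation}\label{eq:C12}
C_1\ge\max\Big\{\frac{\|A-2C\|}{\|A\|},\ \frac{\|A\|}{8\|C\|}\Big\},\qquad C_2\ge2 .
\end{equation}

As in their Lemma 3.10, $V(0,\cdot)$ is defined as the limit at $t=0$. They report its value as $\sqrt C\,\E X$. Formula \eqref{eq:V} gives $A\,\E\nabla h(X)$, which equals $\E X$ because the score of $\nu$ has mean zero. The two agree when $C=I_d$. For general $C$ we use the actual limit.

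\section{Proofs}\label{app:proofs}

We omit the subscript $t$ from $\sigma$, $\Ab$, $R$ and $D$.

\subsection{Proof of Lemma~\ref{lem:euler}}\label{app:euler}
\begin{proof}
Let $r_n=x_{t_{n+1}}-x_{t_n}-\tau\dot x_{t_n}=\int_{t_n}^{t_{n+1}}\int_{t_n}^s\ddot x_t\dd t\dd s$. By Minkowski's inequality,
\[
\|r_n\|_{L^2}\le\int_{t_n}^{t_{n+1}}(t_{n+1}-t)\,a(t)\dd t\le\frac\tau2\int_{t_n}^{t_{n+1}}a(t)\dd t .
\]
The second step holds because $a$ is nondecreasing, while $t_{n+1}-t$ is decreasing with mean $\tau/2$. The error $e_n=x_{t_n}-Y_n$ satisfies
\[
e_{n+1}=e_n+\tau\big[\widetilde V(t_n,x_{t_n})-\widetilde V(t_n,Y_n)\big]+\tau(V-\widetilde V)(t_n,x_{t_n})+r_n .
\]
Hence $\|e_{n+1}\|_{L^2}\le\exp(\tau\ell_n)\|e_n\|_{L^2}+\tau\epsilon+\|r_n\|_{L^2}$. Iterate from $e_0=0$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:rep}}\label{app:rep}
\begin{proof}
Since $C$ is invertible, $\nabla h$ and $\nabla^2h$ are bounded and $e^h$ grows at most exponentially. This justifies each differentiation under a Gaussian integral below.

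(i) For $t<1$, completing the square gives
\[
\gamma_A(y)\,\gamma_{\sigma^2C}(x-ty)=\gamma_{\Ab}(x)\,\gamma_{\sigma^2RC}(y-tRx).
\]
After multiplication by $c\,e^{h(y)}$, where $c=\det(2\pi A)^{1/2}$, the left side is the joint density of $(X,U_t)$. The substitution $y=\xi$ then gives the conditional law, and also
\begin{equation}\label{eq:p}
p_t(x)=c\,\gamma_{\Ab}(x)\int e^{h(\xi)}\gamma_C(z)\dd z .
\end{equation}
Both remain true at $t=1$, where $\xi=x$. Thus $C\nabla\log p_t(x)=-C\Ab^{-1}x+tRm$. Since $I-C\Ab^{-1}=tD$, we get \eqref{eq:V} for $t>0$. Its right side is continuous on $[0,1]\times\R^d$, which covers $t=0$.

(ii) Let a prime denote differentiation in a coordinate of $x$, or in $t$ when $t<1$, with $z$ fixed. The quotient rule gives
\begin{equation}\label{eq:quot}
m'=\big\langle C\nabla^2h(\xi)\,\xi'\big\rangle+\big\langle\big(C\nabla h(\xi)-m\big)\,\big(\nabla h(\xi)\cdot\xi'\big)\big\rangle .
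\end{equation}
So $V$ is $C^1$ for $t<1$. As $\nabla_x\xi=tR$, the Jacobian $\nabla_xV$ is bounded and continuous on $[0,1]\times\R^d$; the size of the bound plays no role. The ODE therefore generates a unique flow of $C^1$ diffeomorphisms $\Phi_t$, whose trajectories have the stated regularity.

For $0<t<1$, each kernel $q=\gamma_{\sigma^2C}(x-ty)$ solves the Fokker--Planck equation $t\,\partial_tq+\nabla\cdot(xq+C\nabla q)=0$. Averaging over $y\sim\nu$ gives $\partial_tp_t+\nabla\cdot(p_tV)=0$. By Liouville's formula, $p_t(\Phi_t(x))\det\nabla\Phi_t(x)$ is then constant on $(0,1)$. By the continuity of \eqref{eq:p} it is constant on $[0,1]$. This says that $\Phi_t$ pushes $p_0$ to $p_t$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:acc}}\label{app:acc}
\begin{proof}
From $\frac{\mathrm d}{\mathrm dt}\Ab=2D\Ab$ and $\Ab=C+t^2(A-C)=A-\sigma^2(A-C)$ we obtain
\begin{equation}\label{eq:alg}
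\dot R=-2DR,\qquad \dot D+D^2=C(A-C)\Ab^{-2},\qquad tR=tI+\sigma^2D .
\end{equation}
From now on $\xi$, $m$ and $\langle\cdot\rangle$ are evaluated at $x=x_t$. By its definition, $m$ satisfies $|C^{-1/2}m|\le L_1$, and so $|m|\le K_0/K$. Differentiating $\dot x_t=Dx_t+Rm$ gives
\[
\ddot x_t=(\dot D+D^2)x_t-DRm+R\dot m .
\]
Since $DR=tA(A-C)\Ab^{-2}$ and $x_t\sim p_t$, it follows from \eqref{eq:moment} and \eqref{eq:alg} that
\begin{equation}\label{eq:split}
\|\ddot x_t\|_{L^2}\le\frac{K_4}2\sqrt{M_0}+\frac{tK_0K_3}{2K}+K\|\dot m\|_{L^2}.
\end{equation}

To bound $\dot m$, differentiate $\xi=tRx_t+\sigma R^{1/2}z$ with $z$ fixed. We substitute $\sigma R^{1/2}z=\xi-tRx_t$ and use the last identity of \eqref{eq:alg} twice:
\begin{align}
\dot\xi&=R(I-2tD)x_t+tR(Dx_t+Rm)-(t\sigma^{-2}I+D)(\xi-tRx_t)\notag\\
&=R\big(I-tD+t^2\sigma^{-2}R\big)x_t-t\sigma^{-2}R\,\xi+tR^2m\notag\\
&=\sigma^{-2}R\,(x_t-t\xi)+tR^2m.\label{eq:key}
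\end{align}
Fix $t$. Draw $x_t\sim p_t$, and then draw $z$ from the tilted measure in \eqref{eq:xi}. By Lemma~\ref{lem:rep}, $(x_t,\xi)$ has the law of $(U_t,X)$. Since $U_t-tX=\sigma Z$, identity \eqref{eq:key} shows that $(\xi,\dot\xi)$ has the law of $(X,W)$, where
\[
W=\sigma^{-1}RZ+tR^2m(t,U_t).
\]

By the chain rule, \eqref{eq:quot} holds with dots in place of primes. Moreover,
\[
\big\langle|C\nabla h(\xi)-m|^2\big\rangle\le\big\langle|C\nabla h(\xi)|^2\big\rangle\le\|C\|L_1^2 .
\]
Apply the Cauchy--Schwarz inequality to both averages in \eqref{eq:quot}, and take the $L^2$ norm over $x_t$:
\begin{equation}\label{eq:cs}
\|\dot m\|_{L^2}\le L_2\|W\|_{L^2}+\|C\|^{1/2}L_1\|\nabla h(X)\cdot W\|_{L^2}.
\end{equation}
Because $Z$ is independent of $X$,
\[
\E\big(\nabla h(X)\cdot RZ\big)^2=\E|R\sqrt C\,\nabla h(X)|^2\le K^2L_1^2 .
\]
Also $|\nabla h\cdot R^2m|=|\sqrt C\nabla h\cdot R^2C^{-1/2}m|\le K^2L_1^2$. Together with $\E|Z|^2=\Tr C$, these give
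\[
\|W\|_{L^2}\le K\Big(\frac{\sqrt{\Tr C}}\sigma+tK_0\Big),\qquad
\|C\|^{1/2}\|\nabla h(X)\cdot W\|_{L^2}\le KL_1\Big(\frac{\|C\|^{1/2}}\sigma+tK_0\Big).
\]
As $\|C\|\le\Tr C$, inequality \eqref{eq:cs} yields $K\|\dot m\|_{L^2}\le K_1\big(\sqrt{\Tr C}/\sigma+tK_0\big)$. Inserting this in \eqref{eq:split} proves \eqref{eq:acc}.
\end{proof}

\subsection{Proofs of Theorem~\ref{thm:main} and Corollary~\ref{cor}}\label{app:main}
\begin{proof}[Proof of Theorem~\ref{thm:main}]
By Lemma~\ref{lem:rep}, $x_{t_n}\sim p_{t_n}$, and $(x_1,Y_N)$ is a coupling of $\nu$ and $Q$. Apply Lemma~\ref{lem:euler} with $\ell_n=(K_1+K_2+K_8)t_n$, taking for $a$ the right side of \eqref{eq:acc}, which is nondecreasing. The result follows from $\tau\sum_{n<N}t_n\le\frac12$ and
\[
\int_0^1a(t)\dd t\le\frac12\Big[(\pi K_1+K_4)\sqrt{M_0}+K_0K_1+\frac{K_0K_3}{2K}\Big].\qedhere
\]
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor}]
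We use \eqref{eq:C12}. If $\|A\|\ge\frac43\|C\|$, then $C_1\ge\frac16$. Otherwise $C_1\ge2\|C\|/\|A\|-1\ge\frac12$. In both cases
\[
K_5\ge\tfrac12K_1+K_4,\qquad K_9\ge4K_0K_1+K_0K_3/K .
\]
Since $\pi/4<\sqrt3/2$, the right side of \eqref{eq:main} is at most that of \eqref{eq:mw}.

Finally, \eqref{eq:V} gives $|V(t,x)|\le K_2t|x|+K_0$. By Gr\"onwall's inequality, $\|X\|_{L^2}=\|x_1\|_{L^2}\le e^{K_2/2}(\sqrt{\Tr C}+K_0)$. So $M_0=O(d)$ when $C=I_d$, and the remaining claims follow from \eqref{eq:main}.
\end{proof}

\section{Conclusion}

Under the Gaussian tail assumption, the $O(\sqrt d)$ complexity of the F\"ollmer flow follows from Gaussian conditioning, the identity \eqref{eq:key} and the classical Euler estimate. The dimension enters only through $\E|Z|^2$ and $\E|U_t|^2$, which is why the same proof gives the trace bound for anisotropic $C$. The exponential factor in \eqref{eq:main} comes entirely from the Lipschitz constants of the learned velocity. No quantitative Lipschitz estimate for the exact flow is needed.

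\end{document}
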